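# A Merit Function and Descent Algorithms of Optimal Complexity for Monotone Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable variational inequality problems whose cost mapping is the sum of a continuous monotone mapping $F$ and a subdifferential, or any maximal monotone mapping. We show that descent on one explicit merit function attains the optimal oracle complexity at every order of smoothness from Lipschitz continuity upwards. Suppose that the derivative of $F$ of order $p-1$ is Hölder continuous with exponent $\nu\in(0,1]$ on the feasible set, and that $q=p-1+\nu\ge1$. Then the residual stays below $\varepsilon$ after $O(\varepsilon^{-2/(3q-1)})$ evaluations of $F$ and its derivatives. There is no logarithmic factor, and no deterministic method has a dimension-independent bound of smaller order. The algorithm needs neither the Hölder data nor the distance to a solution. Any other step that lowers the merit function may be inserted without affecting the bound, so Newton steps give superlinear convergence at a regular solution.

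**Key Words.** Variational Inequality Problems, Merit Functions, Cost Approximation, Descent Algorithms, Oracle Complexity

**Mathematics Subject Classification 2020.** Primary: 49J40, 90C33; Secondary: 47H05, 65K15, 90C60

## 1 Introduction

Throughout, $X\subset\mathbb R^n$ is closed and convex, $F:X\to\mathbb R^n$ is continuous and monotone, and $A$ is a maximal monotone mapping with $\operatorname{dom}A\subset X$. We seek $x^*$ such that

$$0\in T(x^*),\qquad T=F+A. \tag{1.1}$$

The main example is $A=\partial(u+\delta_X)$, where $u$ is convex and lower semicontinuous and $u+\delta_X$ is proper. Then (1.1) asks for $x^*\in X$ with

$$F(x^*)^T(x-x^*)+u(x)-u(x^*)\ge0,\qquad \forall x\in X. \tag{1.2}$$

We assume that the solution set $\Omega$ is nonempty, and write $D=\operatorname{dist}(0,\Omega)$. The origin may be placed anywhere, for instance at an initial guess. The *residual* of a pair $(x,g)$ in the graph of $T$ is the Euclidean norm $\|g\|$.

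Patriksson [Pat97], extending [Auc89, Fuk92], took the slack in Fenchel's inequality as a merit function for (1.2). He decreased it along directions obtained from cost approximation subproblems. His convergence theorem needs strict convexity or strong monotonicity assumptions that force uniqueness of the solution, and it gives no rate. Under plain monotonicity, descent methods are known for bounded $X$ [MaD87, ZhM93] and for complementarity problems [GeK96]. Upadhyaya, Latafat and Giselsson [ULG25] globalize fast directions with a Lyapunov function for the extragradient method, a method whose residual rate is of order $t^{-1/2}$.

The fastest known methods instead use Halpern's anchoring [Hal67]. For Lipschitz continuous $F$ they need $O(\varepsilon^{-1})$ evaluations to reach the residual $\varepsilon$ [YoR21, LeK21, COZ24]. For a Lipschitz continuous derivative of order $p-1$, the optimal exponent $2/(3p-1)$ was identified recently [JiY26, ZWZ26]. To our knowledge, the upper bounds for $p\ge2$ carry logarithmic factors; the method of [JiY26] finds each step size by bisection. The guarantees of these methods concern their own trajectories, whereas a merit function can judge a trial point of any origin.

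We show that descent on a fixed merit function costs nothing in order of complexity. Let $q\ge1$ be the order of smoothness, as in the abstract.

1. There is one explicit merit function $\psi$, independent of $q$. From any non-solution pair, our step solves some number $N$ of subproblems and divides $\psi$ by at least $1+N\theta$, where $\theta$ is of order $\psi^{2/(3q-1)}$ for small $\psi$. In the first-order case $N=1$ (Lemma 3.4).
2. The resulting algorithm has complexity $O(\varepsilon^{-2/(3q-1)})$ without knowledge of $D$ or the Hölder data, whatever further decreases of $\psi$ are interposed (Theorem 3.5).
3. This determines the dimension-independent deterministic oracle complexity up to a constant factor, for every real $q\ge1$ (Corollary 4.2).

Complexity here counts evaluations of $F$ and its derivatives, and subproblems are assumed to be solved exactly.

Several ingredients come from earlier work. In the limit $R\to0$, the reciprocal of our merit function is essentially the adaptive anchoring parameter of [SPR23, HXDM24], whose growth is studied there along exact proximal and Halpern iterations. Our first-order step is a variant of the fast extragradient step [LeK21, COZ24]. A Taylor model at an anchored extrapolated point is used in [JiY26], and relative error tests go back to [SoS99]. Averaging points of a monotone graph is the device of bundle methods [BSS99]. In convex minimization, bisection was removed from optimal higher-order methods in [KoG22, CHJJS22], in the latter by damping. The new ingredient is the identity (3.5). It holds from an arbitrary pair, and it converts the work spent on every damped subproblem into a decrease of $\psi$.

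Section 2 introduces the merit function, Section 3 analyzes the algorithm, and Section 4 proves its optimality.

## 2 A merit function for monotone variational inequality problems

We first record a standard existence result.

**Lemma 2.1** (Solvability). *Let $\Gamma:X\to\mathbb R^n$ be continuous and let $y_0\in\operatorname{dom}A$. If $\Gamma(y)^T(y-y_0)/\|y\|\to\infty$ as $\|y\|\to\infty$ in $X$, then $0\in\Gamma(y)+A(y)$ has a solution.*

**Proof.** Let $C$ be a closed ball centered at $y_0$. Then $A+N_C$ is maximal monotone. Brouwer's theorem, applied to $y\mapsto(I+A+N_C)^{-1}(y-\Gamma(y))$ on $X\cap C$, gives $y$ with $-\Gamma(y)\in A(y)+N_C(y)$. For $\xi_0\in A(y_0)$, monotonicity gives $\Gamma(y)^T(y-y_0)\le\|\xi_0\|\|y-y_0\|$. Thus $y$ is bounded independently of $C$, and it is interior to $C$ when $C$ is large. ∎

Taking $\Gamma(y)=F(y)+y-z$ shows that $I+T$ is onto, so $T$ is maximal monotone.

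Fix a number $R>0$, which will never be changed, and define

$$\psi(x,g)=\frac{x^Tg+\sqrt{(x^Tg)^2+R^2\|g\|^2}}{R^2},\qquad (x,g)\in\operatorname{gph}T. \tag{2.1}$$

**Proposition 2.2** (Properties of $\psi$).

*(a) The function $\psi$ is continuous and nonnegative, and it vanishes exactly when $g=0$. For $\lambda>0$,*

$$\psi(x,g)\le1/\lambda\iff\|\lambda g\|^2+2x^T(\lambda g)\le R^2, \tag{2.2}$$

*and equality on one side is equivalent to equality on the other.*

*(b) On $\operatorname{gph}T$,*

$$\frac{\|g\|}{2D+R}\le\psi(x,g)\le\frac{2\|x\|+R}{R^2}\,\|g\|. \tag{2.3}$$

*(c) If $\Omega$ is bounded, then all lower level sets of $\psi$ are compact, and $\psi(x^t,g^t)\to0$ implies $\operatorname{dist}(x^t,\Omega)\to0$.*

**Proof.** The number $\mu=\psi(x,g)$ is the larger root of

$$R^2\mu^2-2\mu\,x^Tg-\|g\|^2=0. \tag{2.4}$$

The roots have opposite signs if $g\ne0$, and both vanish if $g=0$. This proves (a).

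Let $x^*$ be the solution of least norm. Monotonicity gives $x^Tg\ge(x^*)^Tg\ge-D\|g\|$. Hence (2.4) yields $\|g\|\le\mu(D+\sqrt{D^2+R^2})$, which implies the first inequality in (2.3). The second is immediate from (2.1).

For (c), recall that a maximal monotone mapping has a nonempty bounded value only at interior points of its domain [RoW98, Cor. 12.38]. Applied to $T^{-1}$, this shows that the range of $T$ contains a ball of some radius $\delta>0$ about $0$. For each of the $2n$ vectors $k$ of length $\delta$ along the coordinate axes, fix $w\in T^{-1}(k)$. Then

$$k^Tx\le g^Tx-g^Tw+k^Tw.$$

On a level set, $g$ is bounded by (2.3), and $g^Tx\le R^2\psi(x,g)/2$ by (2.4). So $x$ is bounded as well. Both assertions now follow because $\operatorname{gph}T$ is closed. ∎

**Remark 2.3** (An unconstrained formulation). Let $J=(I+A)^{-1}$, and let $G(z)=F(J(z))+z-J(z)$ be the normal map [Rob92]. The map $z\mapsto(J(z),G(z))$ is a homeomorphism of $\mathbb R^n$ onto $\operatorname{gph}T$, with inverse $z=x+g-F(x)$. Thus (1.1) is equivalent to the unconstrained minimization of the continuous function

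$$\Psi(z)=\psi(J(z),G(z)).$$

Evaluating $\Psi$ takes one value of $F$ and one resolvent. For (1.2), the resolvent is one strongly convex subproblem.

**Remark 2.4** (Comparison with the Fenchel gap). For a differentiable convex function $\phi$, the merit function of [Pat97] is

$$\sup_{y\in X}\{u(x)-u(y)+\phi(x)-\phi(y)+[F(x)-\nabla\phi(x)]^T(x-y)\}.$$

If $g\in T(x)$, the subgradient inequality bounds this by $\|g\|\operatorname{diam}X$ when $X$ is bounded, and by $\|g\|^2/(2m_\phi)$ when $\phi$ is strongly convex with modulus $m_\phi$. Our residual estimates therefore bound these functions too.

**Example 2.5.** Let $X=\mathbb R$ and $u=0$. Let $F$ be smooth and nondecreasing, with $F(0)=0$ and $F=1$ on $[1,\infty)$. For $\phi(x)=x^2/2$, the function in Remark 2.4 is $F^2/2$, which is constant on $[1,\infty)$. In contrast, $\psi(x,1)=(x+\sqrt{x^2+R^2})/R^2$ is strictly increasing. The term $x^Tg$ lets $\psi$ register progress while the residual is unchanged.

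## 3 A descent algorithm for monotone variational inequalities

**Assumption 3.1** (Cost approximation of order $q$). An integer $p\ge1$ is given. For each $v\in X$ we can form a continuous mapping $F_v:X\to\mathbb R^n$ with $\|F_v(y)\|=o(\|y\|^p)$ as $\|y\|\to\infty$. For some $L>0$ and $q\in[1,p]$,

$$\|F(y)-F_v(y)\|\le L\|y-v\|^q,\qquad v,y\in X. \tag{3.1}$$

This assumption is in force throughout the section. If $F$ is Lipschitz continuous, it holds with $F_v\equiv F(v)$ and $p=q=1$. If $p\ge2$ and the derivative of order $p-1$ is Hölder continuous on $X$, with exponent $\nu\in(0,1]$ and constant $L$, it holds for the Taylor polynomial of degree $p-1$, with $q=p-1+\nu$. We write

$$\alpha=\frac{2}{3q-1},\qquad K(B)=2L(5B)^{q-1}.$$

The following procedure receives a pair $(x,g)\in\operatorname{gph}T$ with $g\ne0$, a step parameter $\theta\in(0,1/10]$, and an estimate $B\ge R$ of $D$. It does not use $L$ or $q$.

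**Step procedure.** Put

$$\lambda=1/\psi(x,g),\qquad \rho=5B\theta^{3/2},\qquad \omega(e)=\max\{1,(\|e\|/\rho)^{p-1}\},$$

with $\omega\equiv1$ if $p=1$. Initialize $(w,r,c)=(x,\lambda g,\lambda x^Tg)$, and repeat the following pass.

1. Let $v=w-\theta(w+r)$, and let $\bar v$ be its projection onto $X$. Find $y$ and $\xi\in A(y)$ such that
$$\lambda[F_{\bar v}(y)+\xi]-(1-\theta)r+\theta^{-1}\omega(y-v)(y-v)=0. \tag{3.2}$$
Put $h=F(y)+\xi$ and $s=1/\omega(y-v)$.
2. If $2s\theta\lambda\|F(y)-F_{\bar v}(y)\|>\|y-v\|$, stop with a *$\theta$-failure*.
3. Replace $(w,r,c)$ by $(1-s)(w,r,c)+s(y,\lambda h,\lambda y^Th)$.
4. If $p>1$ and $c<-B\|r\|$, stop with a *$B$-failure*.
5. If $s=1$, stop with *success* and return $(y,h)$.

Each pass uses one approximation $F_{\bar v}$ and one further value of $F$.

**Remark 3.2** (The subproblem). The last term in (3.2) is the gradient of a strongly convex function and grows like $\|y\|^p$. Hence (3.2) is solvable by Lemma 2.1, and any solution may be used. With Taylor approximations, (3.2) is one resolvent evaluation for $p=1$. For $p=2$ it is a strongly monotone, regularized Newton subproblem. For $p\ge3$ it need not be monotone when $\theta$ is too large; the analysis does not require that it be.

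At every stage, $(w,r,c)$ is a convex combination $\sum_i\beta_i(y_i,r_i,y_i^Tr_i)$ with $r_i\in\lambda T(y_i)$. Define its *slack* by $\sigma=c-w^Tr$. Monotonicity gives

$$\sigma=\tfrac12\sum_{i,j}\beta_i\beta_j(y_i-y_j)^T(r_i-r_j)\ge0.$$

It also gives, for every $(y,h)\in\operatorname{gph}T$,

$$(y-w)^T(\lambda h-r)+\sigma=\sum_i\beta_i(y-y_i)^T(\lambda h-r_i)\ge0. \tag{3.3}$$

This is the transportation formula used in [BSS99]. When $\lambda T$ is the subdifferential of a convex function, $\sigma$ bounds the slack in Fenchel's inequality at $(w,r)$.

We measure progress within the procedure by

$$S=R^2-\|r\|^2-2w^Tr-\frac{2\sigma}{\theta}.$$

This is the room left in the inequality (2.2), less a charge for leaving the graph. Initially $S=0$.

**Lemma 3.3** (Progress in one pass). *Consider a pass that reaches Step 3, and mark the updated quantities by primes. Put $\tau=s\theta$, $f=(y-v)/\theta$ and $\pi=(y-w)^T(\lambda h-r)$. Then $s\pi+\sigma\ge0$, and*

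$$S'\ge(1-\tau)S+\tau(R^2+\|r'\|^2)+\tfrac12\|f\|^2+2s(\theta^{-1}-1)(s\pi+\sigma). \tag{3.4}$$

**Proof.** By (3.3), $s\pi+\sigma=s(\pi+\sigma)+(1-s)\sigma\ge0$.

Write

$$W=R^2-S,\qquad d=y-w,\qquad \Delta=\lambda h-r,\qquad z=w+r,\qquad b=s(\Delta+\theta r).$$

Then $w'=w+sd$ and $r'=r+s\Delta=(1-\tau)r+b$. Expanding $c'-(w')^Tr'$ gives

$$\sigma'=(1-s)\sigma+s(1-s)\pi.$$

Consequently,

$$W'-W=2sz^T\Delta+s^2\|\Delta\|^2+2sd^Tr+2s^2\pi+\frac{2s}{\theta}\big[(1-s)\pi-\sigma\big].$$

The choice of $v$ means that $d=\theta(f-z)$. Therefore

$$z^T\Delta=f^T\Delta-\pi/\theta,\qquad d^Tr=\theta f^Tr-\theta z^Tr.$$

The definition of $W$ gives $2z^Tr=\|r\|^2+W-2\sigma/\theta$. Substituting these three relations and $s\Delta=b-\tau r$, we obtain

$$W'=(1-\tau)W+2f^Tb+\|b-\tau r\|^2-\tau\|r\|^2-2s(\theta^{-1}-1)(s\pi+\sigma).$$

Since $r'=(1-\tau)r+b$, this is the identity

$$W'=(1-\tau)W+2f^Tb+\frac{\|b\|^2-\tau\|r'\|^2}{1-\tau}-2s(\theta^{-1}-1)(s\pi+\sigma). \tag{3.5}$$

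By (3.2), $b+f=s\lambda[F(y)-F_{\bar v}(y)]$. The test in Step 2 thus ensures that $\|b+f\|\le\frac12\|f\|$, and hence that $\|b\|\le\frac32\|f\|$. As $\tau\le1/10$,

$$2f^Tb+\frac{\|b\|^2}{1-\tau}=\|b+f\|^2-\|f\|^2+\frac{\tau}{1-\tau}\|b\|^2\le\left(\tfrac14-1+\tfrac14\right)\|f\|^2.$$

Insert this in (3.5) and use $\tau/(1-\tau)\ge\tau$ to get (3.4). ∎

**Lemma 3.4** (Descent properties).

*(a) The procedure stops after $N\le1+1/(5\theta)$ passes. If $p=1$, then $N=1$.*

*(b) In case of success,*

$$\psi(y,h)\le\frac{\psi(x,g)}{1+N\theta}. \tag{3.6}$$

*(c) There is no $\theta$-failure if $\theta\le[\psi(x,g)/K(B)]^\alpha$. There is no $B$-failure if $B\ge D$.*

**Proof.** Let $S_j$ be the value of $S$ after $j$ updates. By (3.4), $S_j\ge0$.

Suppose that $p>1$ and that a state has passed the test in Step 4. Since $\sigma\ge0$ and $\theta\le1$,

$$0\le S\le R^2-\|r\|^2-2c\le B^2-\|r\|^2+2B\|r\|.$$

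In particular, $\|r\|\le(1+\sqrt2)B$. It follows that

$$S\le2B^2,\qquad R^2+\|r\|^2\le7B^2. \tag{3.7}$$

(a) For $p=1$ we always have $s=1$. Let $p>1$, and consider a pass $j$ after which the procedure continues. Then $s<1$, so $\|y-v\|>\rho$, that is, $\|f\|^2>25\theta B^2$. Also $S_{j-1}\le2B^2$, by (3.7) or because $S_0=0$. Now (3.4) gives

$$S_j\ge S_{j-1}-2\theta B^2+\tfrac{25}{2}\theta B^2\ge S_{j-1}+10\theta B^2.$$

Hence $10j\theta B^2\le S_j\le2B^2$, and $j\le1/(5\theta)$.

(b) In the last pass $s=1$, so the final state has $w=y$, $r=\lambda h$ and $\sigma=0$. By (3.4) and the proof of (a),

$$S_N\ge9(N-1)\theta B^2+\theta(R^2+\|r\|^2)\ge N\theta(R^2+\|r\|^2).$$

The last inequality uses (3.7), which is needed only if $N>1$.

For any $\kappa\ge0$, the inequality $S_N\ge\kappa(R^2+\|r\|^2)$ implies

$$\|(1+\kappa)r\|^2+2(1+\kappa)y^Tr=(1+\kappa)(R^2-S_N+\kappa\|r\|^2)\le(1-\kappa^2)R^2.$$

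By (2.2), therefore,

$$S_N\ge\kappa(R^2+\|r\|^2)\quad\Longrightarrow\quad\psi(y,h)\le\frac{\psi(x,g)}{1+\kappa}. \tag{3.8}$$

Take $\kappa=N\theta$.

(c) Since $y\in X$, we have $\|y-\bar v\|\le\|y-v\|$. Since $1\le q\le p$, we have $s\|y-v\|^{q-1}\le\rho^{q-1}$. Thus (3.1) gives

$$2s\theta\lambda\|F(y)-F_{\bar v}(y)\|\le2\theta\lambda L\rho^{q-1}\|y-v\|=\lambda K(B)\theta^{1/\alpha}\|y-v\|,$$

which proves the first assertion.

For the second, apply (3.3) to $(x^*,0)$, where $x^*$ is the solution of least norm. This gives $c\ge(x^*)^Tr\ge-D\|r\|$. ∎

For $p>1$ a single call may take many passes. By (3.6), each pass of a successful call contributes $\theta$ to the factor by which $\psi$ is divided. This is why no logarithmic factor will appear.

**Descent algorithm.** Choose $(x^0,g^0)\in\operatorname{gph}T$, and set $\theta=1/10$ and $B=R$. For $t=0,1,\dots$, stop if $g^t=0$, and otherwise proceed as follows.

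1. Call the step procedure at $(x^t,g^t)$. After a $\theta$-failure, halve $\theta$ and call it again. After a $B$-failure, double $B$ and call it again.
2. When it returns $(y,h)$, choose **any** $(x^{t+1},g^{t+1})\in\operatorname{gph}T$ with $\psi(x^{t+1},g^{t+1})\le\psi(y,h)$.

The values of $\theta$ and $B$ are carried over between iterations. In Step 2 one may simply take $(y,h)$, or improve on it by a line search on $\Psi$, a Newton step, or any heuristic. Work spent on such optional improvements is not counted below. A bounded number of trial points per iteration changes the count by a constant factor only.

Write $\psi_t=\psi(x^t,g^t)$, $\bar D=\max\{D,R\}$ and $\log^+a=\log\max\{1,a\}$.

**Theorem 3.5** (Global convergence and complexity). *Let Assumption 3.1 hold, with $q>1$ or $p=1$. Unless the algorithm stops at a solution, $\psi_t$ decreases strictly to zero. For every $\varepsilon>0$, after at most*

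$$C_q\left(\frac{L\bar D^{\,q}}{\varepsilon}\right)^{2/(3q-1)}+C\left(1+\log^+\frac DR+\log^+\frac{\psi_0}{L\bar D^{\,q-1}}\right) \tag{3.9}$$

*passes, including those of failed calls, the current iterate and all later iterates satisfy $\|g^t\|\le\varepsilon$. Here $C$ is an absolute constant and $C_q$ depends only on $q$.*

*Every accumulation point of $\{x^t\}$ solves (1.1). If $\Omega$ is bounded, then $\operatorname{dist}(x^t,\Omega)\to0$.*

**Proof.** By Lemma 3.4(c), each iteration contains finitely many failures, and $B\le2\bar D$ throughout. The parameter $\theta$ is halved only when it exceeds $[\psi_t/K(B)]^\alpha$, a quantity that never increases. Therefore, at every call,

$$1/\theta\le\max\{10,\;2[K(B)/\psi_t]^\alpha\}. \tag{3.10}$$

Put

$$\mu=\frac{\varepsilon}{3\bar D},\qquad \bar K=K(2\bar D),\qquad M=(\bar K/\mu)^\alpha.$$

Once $\psi_t\le\mu$, the residuals stay below $\varepsilon$ by (2.3). We count the passes in the calls made while $\psi_t>\mu$. By Lemma 3.4(a), each call uses at most $3/(10\theta)$ passes.

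*The $\theta$-failures.* At each of these $1/\theta<M$, and $1/\theta$ doubles from one to the next. Together they use at most $3M/5$ passes.

*The $B$-failures.* These occur at distinct values $B=2^iR<D$, so there are at most $1+\log_2\max\{1,D/R\}$ of them. There are none if $p=1$. If $q>1$, then by (3.10) each uses at most

$$3+\tfrac35M\,[B/(2\bar D)]^{\alpha(q-1)}$$

passes. The second terms sum to at most $\frac35M/(2^{\alpha(q-1)}-1)$.

*The successes.* Since $N\theta\le3/10$, we have $\log(1+N\theta)\ge N\theta/1.3$. For a success with $\psi_{t+1}>\mu$, (3.6) and (3.10) give

$$N\le\frac{1.3}{\theta}\log\frac{\psi_t}{\psi_{t+1}}\le1.3\int_{\psi_{t+1}}^{\psi_t}\max\{10,\,2(\bar K/a)^\alpha\}\,\frac{da}{a}.$$

The maximum equals $10$ for $a\ge\bar K$, and is at most $10(\bar K/a)^\alpha$ for $a\le\bar K$. These successes therefore use at most

$$13\log^+(\psi_0/\bar K)+13M/\alpha$$

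passes in total. In particular, they are finite in number. The one remaining success, after which $\psi_{t+1}\le\mu$, uses at most $3+3M/5$ passes.

Finally, $M=(6\cdot10^{q-1}L\bar D^{\,q}/\varepsilon)^\alpha$ and $\bar K\ge L\bar D^{\,q-1}$. Adding the counts proves (3.9), and also that $\psi_t\to0$. The last assertions follow from the closedness of $\operatorname{gph}T$ and Proposition 2.2(c). ∎

The second term in (3.9) does not depend on $\varepsilon$. The only memory of the algorithm is in the two numbers $\theta$ and $B$. When the problem constants are known, these can be dispensed with too.

**Corollary 3.6** (A memoryless algorithm). *Fix $B\ge\bar D$, or any $B\ge R$ if $p=1$. In iteration $t$ use*

$$\theta_t=\min\{1/10,\;[\psi_t/K(B)]^\alpha\}.$$

*Then every call succeeds. If $[\psi_0/K(B)]^\alpha\le1/10$, and $N_t$ is the total number of passes in the first $t\ge1$ iterations, then*

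$$\|g^t\|\le(2D+R)\,K(B)\left(\frac{1.3}{\alpha N_t}\right)^{(3q-1)/2}.$$

*For $p=1$ and $\psi_0\le5L$, each iteration solves one subproblem, and*

$$\frac1{\psi_{t+1}}\ge\frac1{\psi_t}+\frac1{2L},\qquad \|g^t\|\le\frac{2L(2D+R)}{t}.$$

**Proof.** Failures are excluded by Lemma 3.4(c). Under the condition on $\psi_0$, we have $\theta_t=1/M_t$, where $M_t=[K(B)/\psi_t]^\alpha$. An iteration with $N$ passes gives

$$M_{t+1}\ge M_t(1+N\theta_t)^\alpha\ge M_t\big[1+\alpha\log(1+N\theta_t)\big]\ge M_t+\alpha N/1.3.$$

For $p=1$ we have $\alpha=N=1$ and $K(B)=2L$, so the first of these inequalities reads $M_{t+1}\ge M_t+1$. Sum over the iterations and apply (2.3). ∎

The first-order algorithm also exploits strong monotonicity, without being told the modulus and without restarts.

**Proposition 3.7** (Linear convergence). *Let $p=1$, and let $T$ be strongly monotone with modulus $m>0$. Then the descent algorithm satisfies*

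$$\psi_{t+1}\le\psi_t\Big/\left(1+\tfrac1{31}\min\Big\{1,\frac m{4L}\Big\}\right).$$

**Proof.** If $\theta=1/10$ in the successful call, use (3.6). Otherwise (3.10) gives $\theta\lambda\ge1/(4L)$.

We use the notation of Lemma 3.3. Here $s=1$ and $S=\sigma=0$, and

$$\pi\ge\lambda m\|d\|^2=\lambda m\theta^2\|f-z\|^2.$$

Hence (3.4) gives

$$S'\ge\min\Big\{1,\frac m{4L}\Big\}\,E,\qquad E=\tfrac95\|f-z\|^2+\tfrac12\|f\|^2.$$

The equation $S=0$ says that $\|z\|^2=R^2+\|w\|^2$. Thus $R\le\|z\|$ and $\|r\|\le2\|z\|$. Since $r'=(1-\theta)r+b$,

$$\sqrt{R^2+\|r'\|^2}\le\sqrt5\,\|z\|+\tfrac32\|f\|\le\sqrt5\,\|f-z\|+\sqrt{14}\,\|f\|.$$

By the Cauchy–Schwarz inequality, $R^2+\|r'\|^2\le(\frac{25}{9}+28)E\le31E$. Now apply (3.8). ∎

For (1.2), the modulus $m$ may be taken as the sum of the moduli of $F$ and $u$. They enter on equal terms, whereas the descent estimate in [Pat97, Lemma 3.1] weights the modulus of $u$ by one half.

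**Corollary 3.8** (Superlinear convergence). *In the setting of Theorem 3.5, suppose that $\Omega=\{x^*\}$. Suppose that the normal map $G$ is locally Lipschitz and semismooth at $z^*=x^*-F(x^*)$, and that all matrices in its generalized Jacobian $\partial G(z^*)$ are nonsingular. Let $z^t=x^t+g^t-F(x^t)$. Whenever a Newton point*

$$\tilde z^t=z^t-V_t^{-1}G(z^t),\qquad V_t\in\partial G(z^t),$$

*is defined, require in Step 2 that also $\psi_{t+1}\le\Psi(\tilde z^t)$. Then (3.9) remains valid. Unless the algorithm stops, $x^t\to x^*$ and $\|g^{t+1}\|=o(\|g^t\|)$.*

**Proof.** Theorem 3.5 gives (3.9) and $z^t\to z^*$. Under the stated regularity, the Newton point is defined near $z^*$, and it satisfies $\tilde z^t\to z^*$ and $\|G(\tilde z^t)\|=o(\|G(z^t)\|)$ [Qi93]. By (2.3),

$$\|g^{t+1}\|\le(2D+R)\Psi(\tilde z^t)=O(\|G(\tilde z^t)\|)=o(\|g^t\|).\qquad∎$$

## 4 Optimality of the descent algorithm

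Let $q\ge1$ be real and put $p=\lceil q\rceil$. Let $\mathcal P(q,L,R)$ be the class of problems (1.1), in all dimensions, such that:

- $D\le R$;
- the derivative of $F$ of order $p-1$ is Hölder continuous on $X$, with exponent $q-p+1$ and constant $L$.

A method knows $X$ and $A$. An oracle call at a point of $X$ returns the value of $F$ and its derivatives up to order $p-1$.

For integer $q$, lower bounds of the following order are known; see [ZWZ26]. We give a short proof for all real $q\ge1$, using the classical chain and resisting oracle technique [NeY83, CDHS20].

**Proposition 4.1** (A lower bound). *There is a constant $c_q>0$ with the following property. For every deterministic method making at most $N$ oracle calls, there is a problem in $\mathcal P(q,L,R)$, with $X=\mathbb R^{2N+2}$ and $A=0$, on which the output $x$ satisfies*

$$\|F(x)\|\ge c_qLR^q(N+1)^{-(3q-1)/2}.$$

**Proof.** Fix a $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,1]$, $0\le\chi'\le1$, and $\chi'=1$ on $[2,\infty)$. Then $a-\chi(a)\le2$ for all $a$, and $0\le\chi(a)\le a$ for $a\ge0$.

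Put $k=N+1$. For orthonormal vectors $e_1,\dots,e_k\in\mathbb R^{2k}$, define

$$H(x)=x-3k\,e_1-\sum_{i=1}^{k-1}\chi(e_i^Tx)\,e_{i+1}.$$

The sum is a nonexpansive function of $x$, so $H$ is monotone and $2$-Lipschitz. For $p\ge2$, the function $\chi^{(p-1)}$ is bounded and Lipschitz, and hence Hölder continuous with exponent $q-p+1$. By orthonormality, the derivative of $H$ of order $p-1$ has the same Hölder bound. In all cases, then, this derivative has a Hölder constant $\gamma_q$ independent of $k$.

The mapping $H$ vanishes at $\sum_ia_ie_i$, where $a_1=3k$ and $a_{i+1}=\chi(a_i)$. This point has norm at most $3k^{3/2}$. On the other hand, if $e_k^Tx=0$, then

$$\sum_{i=1}^ke_i^TH(x)=\sum_{i=1}^{k-1}\big[e_i^Tx-\chi(e_i^Tx)\big]-3k\le-k,$$

and so $\|H(x)\|\ge\sqrt k$.

Set $\delta=R/(3k^{3/2})$ and $F(x)=(L\delta^q/\gamma_q)H(x/\delta)$. This problem belongs to $\mathcal P(q,L,R)$.

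It remains to choose the vectors $e_i$. We may assume that the method makes exactly $N$ queries $x_1,\dots,x_N$, and we call its output $x_k$. When $x_j$ is announced, choose a unit vector $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to $x_1,\dots,x_j$. This is possible in dimension $2k$.

Then $e_i^Tx_j=0$ for all $i\ge j$. Since $\chi$ vanishes near $0$, the restriction of $F$ to a neighborhood of $x_j$ depends only on $e_1,\dots,e_j$. Each query can therefore be answered consistently with all later choices. Finally $e_k^Tx_k=0$, so

$$\|F(x_k)\|\ge\frac{L\delta^q\sqrt k}{\gamma_q}=\frac{LR^q}{3^q\gamma_q}\,k^{-(3q-1)/2}.\qquad∎$$

**Corollary 4.2** (Exact order of complexity). *Let $q\ge1$, and let $\varepsilon/(LR^q)$ be sufficiently small, depending on $q$. The least number of oracle calls with which a deterministic method can guarantee a residual of at most $\varepsilon$ on $\mathcal P(q,L,R)$ is*

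$$\Theta\big((LR^q/\varepsilon)^{2/(3q-1)}\big),$$

*with constants depending only on $q$. The descent algorithm with Taylor approximations attains this order after one initializing subproblem.*

**Proof.** The lower bound is Proposition 4.1. For the upper bound, apply Theorem 3.5, in which now $\bar D=R$ and $\log^+(D/R)=0$. It suffices to find a starting pair with $\psi_0\le2^pLR^{q-1}$.

Let $\bar v$ be the projection of $0$ onto $X$, and put

$$\beta(y)=2LR^{q-1}\max\{1,(\|y\|/R)^{p-1}\}.$$

By Lemma 2.1, there are $y$ and $\xi\in A(y)$ with $F_{\bar v}(y)+\xi+\beta(y)y=0$. Let $h=F(y)+\xi$ and $\lambda=1/\beta(y)$. Then (3.1) gives $\|\lambda h+y\|\le\frac12\|y\|$. Together with $y^Th\ge-D\|h\|$, this yields

$$-D^2\le\|\lambda h\|^2+2y^T(\lambda h)\le-\tfrac34\|y\|^2.$$

Hence $\|y\|\le2R$. By (2.2), $\psi(y,h)\le\beta(y)\le2^pLR^{q-1}$. ∎
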